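\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\vep}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ddia}{\mathrm{D}_{\diamond}}
\newcommand{\dang}{\mathrm{D}_{\angle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

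\title{Sharp threshold and growth profile of circuit complexity\\ for evolutions generated by GUE Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\vep$-approximate circuit complexity of $\exp(-itH)$, where $H$ is a $d\times d$ matrix from the Gaussian Unitary Ensemble. Kotowski, Oszmaniec and Horodecki proved a lower bound of order $\vep^2d^2/\log|\G|$ for a gateset $\G$, a fixed time $t\gtrsim\vep$ and $\vep\gtrsim d^{-1/4}$. They asked whether the factor $\vep^2$ can be removed, or even replaced by $\log(1/\vep)$. We answer both questions. For every $\vep\in(0,1]$ and every finite gateset, with high probability the complexity leaves zero at time $t_*=\frac12\arcsin(\vep/2)$, up to a relative error $d^{-2/3+\kappa}$ with $\kappa\in(0,1/3)$ fixed. After this window, and simultaneously for all times up to $(2/\vep)^{cd}$, it is at least $c\,d^2\Phi(t)/\log|\G|$. Here $\Phi(t)=(t/t_*-1)^{5/2}$ for $t\le 2t_*$, and $\Phi(t)=\log_2(\min\{t,1\}/t_*)$ afterwards. For $d=2^n$ and $\vep\ge\exp(-d^{\kappa/2})$ we prove an upper bound with the same profile. It matches the lower bound up to a constant factor for a suitable gateset of bounded size, and up to a factor $\mathrm{poly}(n)$ for Clifford$+T$ gates.
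\end{abstract}

\section{Introduction}

The circuit complexity of a unitary counts the elementary gates needed to implement it to a given accuracy $\vep$. For a Haar random unitary in dimension $d$, comparing volumes gives a lower bound of order $d^2\log(1/\vep)/\log|\G|$, where $\G$ is the gateset. Much less is known about unitaries $U_t=\exp(-itH)$ produced by time evolution. Brown and Susskind \cite{BS18} conjectured that for chaotic local Hamiltonians the complexity grows linearly, saturates near its maximal value, and stays there until recurrences occur at times doubly exponential in the number of qubits.

Large parts of this picture have been confirmed for random circuits, including saturation and recurrence \cite{OKHH24} and linear or nearly linear growth \cite{CHH25,BH26,Li26}. Time independent Hamiltonians are harder, because no fresh randomness enters during the evolution. For generic local Hamiltonians, exponentially large complexity at most late times was proved only recently \cite{LPC26}, and the rate of growth remains open.

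The Gaussian Unitary Ensemble (GUE) is the basic model in which one can hope for a full description. Its complexity was first discussed by means of frame potentials in \cite{CHLY17}. The closest work to ours is that of Kotowski, Oszmaniec and Horodecki \cite{KOH23}, who discovered that the complexity of GUE evolutions jumps. They proved that with high probability it vanishes for $t\le C\vep$, while for any fixed $t>C'\vep$
\begin{equation}\label{eq:old}
C_\vep(U_t)\ \ge\ \frac{C''\vep^2d^2}{\log|\G|},\qquad\text{provided } \vep\gtrsim d^{-1/4}.
\end{equation}
As they observed, monotonicity in $\vep$ improves the factor $\vep^2$ at later times, and turns it into a constant once $t$ is of order one. They asked whether this factor can be removed altogether, whether the scaling $\log(1/\vep)$ can be reached, and how the evolution behaves on the time scale of recurrences. To our knowledge, \eqref{eq:old} has not been improved since.

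In this work we locate the jump and determine its shape. Let
\begin{equation}\label{eq:profile}
t_*=\frac12\arcsin\frac\vep2,\qquad
\Phi(t)=\begin{cases}(t/t_*-1)^{5/2}, & t_*\le t\le 2t_*,\\ \log_2(t/t_*), & 2t_*\le t\le1,\\ \log_2(1/t_*), & t\ge 1.\end{cases}
\end{equation}
Outside a narrow window around $t_*$, we show that with high probability the complexity is zero before $t_*$ and at least $c\,d^2\Phi(t)/\log|\G|$ after $t_*$. This holds for every $\vep\in(0,1]$ and every finite gateset, simultaneously for all $t\le(2/\vep)^{cd}$. For qubit systems and $\vep$ not extremely small, we also construct circuits of size $O(d^2\Phi(t))$ over a suitable gateset of bounded size.

Like \cite{KOH23}, we take a union bound over short circuits and treat the eigenbasis of $H$ separately from its spectrum. The main new step is the estimate for a single circuit $G$. If $U_t$ is close to $G$, then every eigenvector of $U_t$ is an approximate eigenvector of $G$. A Brascamp--Lieb inequality shows that these $d$ constraints behave almost as if they were independent. The outcome is an explicit bound in terms of the eigenvalues of $U_t$, whose exponent becomes positive as soon as two of them are more than $\vep$ apart.

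\subsection*{Significance of our results}

For the GUE model and the gateset just mentioned, our bounds give the complexity up to a constant factor, from just after its onset until times exponential in $d$. They show that the jump is continuous on the scale $d^2$, with critical exponent $5/2$. They also show that the factor $\log(1/\vep)$ is not present right after the jump, but builds up logarithmically in time. Neither feature can be seen in the Hilbert--Schmidt estimates of \cite{KOH23}. In particular, the onset is driven by a small fraction of eigenvalues near the spectral edges. Our lower bounds need no information on how short circuits are distributed in the unitary group.

\medskip\noindent\textbf{Structure of the paper:} Section \ref{sec:prelim} fixes the notation. Section \ref{sec:overview} states the results and open problems and sketches the proofs. Lower bounds are proved in Section \ref{sec:lower} and upper bounds in Section \ref{sec:upper}. Section \ref{sec:gauss} treats independent Gaussian eigenvalues in a random basis. Appendix \ref{sec:app} contains a computation with Hermite functions.

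\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and let $\UU(d)=\mathrm U(d)/\mathrm U(1)$ be the group of unitary channels on $\CC^d$. We use the same letter for a unitary and its channel. We write $\|\cdot\|$ for the operator norm and $\ddia$ for the diamond norm distance between channels. A gateset is a finite set $\G\subset\UU(d)$ with $|\G|\ge2$, and $\G^k$ is the set of words of length $k$, with $\G^0=\{I\}$.

\begin{definition}[Unitary complexity]
For $\vep\in(0,1]$, the complexity $C_\vep(U)$ is the least $k\geq 0$ such that $\ddia(U,G)\le\vep$ for some $G\in\G^k$. It is infinite if there is no such $k$.
\end{definition}

It is convenient to measure distances by angles. For unitary matrices $U,G$ put
\[
\angle(U,G)=\max_{\|v\|=1}\arccos\re\ip{Gv}{Uv},\qquad \dang(U,G)=\min_{\alpha\in\R}\angle(U,e^{i\alpha}G).
\]
These are bi-invariant metrics on $\mathrm U(d)$ and $\UU(d)$, and $\dang(U,G)\le\angle(U,G)\le\frac\pi2\|U-G\|$. The number $2\dang(U,G)$ is the length of the shortest arc containing the spectrum of $G^\dagger U$. The standard formula for the diamond distance of unitary channels \cite{AKN98} therefore reads $\ddia=2\sin\min\{\dang,\pi/2\}$. Hence
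\begin{equation}\label{eq:theta}
\ddia(U,G)\le\vep\iff\dang(U,G)\le\theta,\qquad\text{where }\ \theta:=\arcsin\frac\vep2=2t_*\in\Big[\frac\vep2,\frac{\pi\vep}6\Big].
\end{equation}

\noindent\textbf{Setting:} We consider $U_t=\exp(-itH)$ for the following two ensembles, normalised as in \cite{KOH23}.

\begin{definition}[Ensembles]
$\GUE(d)$ is the law on Hermitian matrices with density proportional to $\exp(-\frac d2\tr H^2)$. $\mathrm{UGauss}(d)$ is the law of a matrix with independent standard Gaussian eigenvalues and an independent Haar random eigenbasis.
\end{definition}

In both cases $H=VDV^\dagger$, where $D=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $V$ is Haar random and independent of $D$. Upper bounds on complexity require an assumption on the gates.

\begin{definition}[Admissible gatesets]
Let $d=2^n$ and $\Delta\in(0,1]$. A gateset closed under inverses is \emph{admissible with gap $\Delta$} if:
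\begin{enumerate}[(i)]
\item the operator $\mathcal TF(V)=|\G|^{-1}\sum_{G\in\G}F(G^{-1}V)$ has norm at most $1-\Delta$ on mean zero functions in $L^2(\UU(d))$;
\item every Hadamard, $T$ and CNOT gate, on any qubits, is a word of length at most $n^3$.
\end{enumerate}
\end{definition}

Throughout, $\kappa\in(0,1/3)$ is fixed and
\[
\eta_0=d^{-2/3+\kappa}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. The accuracy $\vep$ and the gateset $\G$ may depend on $d$, but not on $H$. ``With high probability'' means with probability tending to $1$ as $d\to\infty$, uniformly in $\vep$ and $\G$.

\section{Overview of results}\label{sec:overview}

Our main result strengthens Result 1 of \cite{KOH23}. Recall $t_*$ and $\Phi$ from \eqref{eq:profile}.

\begin{result}[Threshold and lower bound for GUE evolutions]\label{res:lower}
Let $\vep\in(0,1]$ and let $\G$ be any gateset. With high probability over $H\sim\GUE(d)$, all of the following hold.
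\begin{enumerate}[(a)]
\item For all $t\in[0,(1-\eta_0)t_*]$ we have $C_\vep(U_t)=0$.
\item For all $t\in[(1+\eta_0)t_*,\,(2/\vep)^{cd}]$,
\[
C_\vep(U_t)\ge\frac{c\,d^2\,\Phi(t)}{\log|\G|}.
\]
\item For all $t>0$,
\[
C_\vep(U_t)\log|\G|\ge d^2\log\frac{\min\{t,1\}}{\vep}-Cd^2-Cd\log\Big(2+\frac t\vep\Big).
\]
\end{enumerate}
\end{result}

\noindent This is proved in Section \ref{sec:lower}. Part (b) removes the factor $\vep^2$ from \eqref{eq:old} for all $t\ge2t_*$ in the stated range, and replaces it by a multiple of $\log(1/\vep)$ for $t\ge\sqrt\vep$. For $t$ of order one, part (c) has the same leading term $d^2\log(1/\vep)$ as the volume bound for a Haar random unitary.

\begin{result}[Upper bound for GUE evolutions]\label{res:upper}
Let $d=2^n$, let $\G$ be admissible with gap $\Delta$, and let $\exp(-d^{\kappa/2})\le\vep\le1$. With high probability over $H\sim\GUE(d)$, for all $t\ge(1+\eta_0)t_*$,
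\[
C_\vep(U_t)\le C\Delta^{-1}d^2\,\Phi(t).
\]
\end{result}

\noindent This is proved in Section \ref{sec:upper}.

\begin{remark}[The bounds match]\label{rem:match}
Building on \cite{BH26}, Anshu, Balasubramanian, Haferkamp, Harrow and Tan \cite{ABH26} constructed two sets of depth one circuits whose sizes and spectral gaps are bounded independently of $n$. The first consists of $T^{\pm1}$ on the first qubit and Clifford circuits, and has a gap on $\UU(2^n)$. The second consists of Clifford circuits and has a gap on the Clifford group. Let $\G_\star$ be their union, together with inverses and the identity.

Adding boundedly many gates reduces a gap by at most a constant factor. The Clifford group has order $2^{O(n^2)}$, so its gap implies that every Clifford gate is a word of length $O(n^2)$. The same then holds for every $T$ gate. Thus for large $n$ the set $\G_\star$ is admissible with constant gap and bounded size. For this gateset and $\vep\ge\exp(-d^{\kappa/2})$, with high probability
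\[
c\,d^2\Phi(t)\le C_\vep(U_t)\le C\,d^2\Phi(t)\qquad\text{for all } t\in[(1+\eta_0)t_*,(2/\vep)^{cd}].
\]
Each element of $\G_\star$ is a product of $\mathrm{poly}(n)$ Hadamard, $T$ and CNOT gates. So for the usual Clifford$+T$ gateset the same statement holds up to factors $\mathrm{poly}(n)$.
\end{remark}

\begin{remark}[The time horizon]
The horizon in Result \ref{res:lower}(b) is optimal up to the value of $c$. Divide the circle into $N=\lceil2\pi/\theta\rceil\le14/\vep$ equal arcs. Two of the unitaries $U_0,U_1,\dots,U_{N^d}$ have their $j$-th eigenvalues in the same arc for every $j$. Hence, for every $H$, we have $C_\vep(U_t)=0$ for some $t\in[1,(14/\vep)^d]$. This pigeonhole argument is classical. See \cite{KO26} for a detailed study of recurrence times.
\end{remark}

The eigenbasis enters our lower bounds through an estimate valid for every spectrum. Its simplest form is the following.

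\begin{result}[Lower bound for an arbitrary spectrum]\label{res:general}
Let $\vep\in(0,1]$, $\delta\in(0,1)$, $R>0$, and let $\G$ be any gateset. Let $H=VDV^\dagger$ with $V$ Haar random and $D$ fixed, $\|D\|\le R$. With probability at least $1-\delta$, for all $t\ge0$ and every family $\mathcal M$ of disjoint pairs of indices,
\[
C_\vep(U_t)\log|\G|\ge d\sum_{\{j,l\}\in\mathcal M}\log\frac{|e^{-it\lambda_j}-e^{-it\lambda_l}|}{\vep}-\log\frac{40d^3}\delta-2\log\Big(1+\frac{2tRd^2}\vep\Big).
\]
\end{result}

\noindent This follows from Theorem \ref{th:uniform}. For $\mathrm{UGauss}(d)$, the work \cite{KOH23} left open what happens between the times $\vep/\sqrt{\log d}$ and $\vep$. We find that already at times of order $\vep/\sqrt{\log d}$ the complexity over $\G_\star$ passes through every power of $d$ strictly between $d$ and $d^2$.

\begin{result}[Gradual growth for Gaussian eigenvalues]\label{res:gauss}
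Fix $\beta,\zeta>0$. Let $\vep\in(0,1]$, $t=\theta/\sqrt{2\beta\log d}$ and $H\sim\mathrm{UGauss}(d)$. With high probability:
\begin{enumerate}[(a)]
\item if $\beta>1$, then $C_\vep(U_t)=0$;
\item if $\beta<1$, then $C_\vep(U_t)\ge d^{2-\beta-\zeta}/\log|\G|$;
\item if $\beta<1$ and $d,\G,\vep$ are as in Result \ref{res:upper}, then $C_\vep(U_t)\le\Delta^{-1}d^{2-\beta+\zeta}$.
\end{enumerate}
\end{result}

\subsection*{Open problems}

Our proofs rely on unitary invariance. It is natural to ask whether the profile $\Phi$ also describes Wigner matrices with discrete entries, at accuracies where their entropy permits it. Local and sparse Hamiltonians are outside the reach of our method. For Clifford$+T$ gates our bounds differ by a factor $\mathrm{poly}(n)$, which we do not know how to remove. Finally, we have not determined the complexity inside the window $|t/t_*-1|\le\eta_0$, where fluctuations of individual extreme eigenvalues should matter.

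\subsection*{Overview of proofs and techniques}

The exponent $5/2$ can be read off from Result \ref{res:general}. At time $t=(1+\eta)t_*$, about $\eta^{3/2}d$ eigenvalues near each edge of the semicircle have rotated by more than $\theta$. We pair eigenvalues from opposite edges. Each pair contributes about $\eta d$, for a total of $\eta^{5/2}d^2$. At later times we must rule out clustering of the eigenphases. This follows from an exponential moment bound, which is strong enough for a union bound over exponentially many times.

Near the threshold, the obvious circuit would encode the $\eta^{3/2}d$ offending eigenvectors. That costs about $\eta^{3/2}d^2$ gates, which is too many. We instead approximate $U_t$ by $e^{-itB}$, where $B$ is a Gaussian matrix of norm about $\sqrt\eta$ with a slight bias along these eigenvectors. The noise moves the spectral edges outwards only at second order, by $O(\eta)$, and the bias moves them inwards by a larger multiple of $\eta$. A change of measure shows that an unbiased $B$ works with probability $\exp(-O(\eta^{5/2}d^2))$. The spectral gap converts this probability into a circuit of size $O(\eta^{5/2}d^2)$.

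Several tools are borrowed. The Brascamp--Lieb inequality on compact groups is due to Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM11}, following Carlen, Lieb and Loss \cite{CLL04}. The change of measure follows the random coding argument of rate distortion theory \cite{Sha59}. Bounding matrix norms by Gaussian comparison is a standard method \cite{DS01}, and compilation through a spectral gap goes back to Harrow, Recht and Chuang \cite{HRC02}.

\section{Lower bounds on unitary complexity}\label{sec:lower}

\subsection{Avoiding short circuits by a random eigenbasis}

In this subsection the spectrum is fixed and only the eigenbasis is random. We test closeness of unitaries with the positive, even, $2\pi$-periodic function
\[
f(y)=\frac{1-\cos\theta\cos y}{\sin^2\theta}.
\]
It is increasing on $[0,\pi]$ and satisfies $f(\theta)=1$.

\begin{lemma}\label{lm:f}
\begin{enumerate}[(i)]
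\item The function $\log f$ is Lipschitz with constant $1/\theta$.
\item $f(y)f(y')\ge|e^{iy}-e^{iy'}|^2/\vep^2$ for all $y,y'$. In particular, $f(y)\ge|e^{iy}-1|^2/\vep^2$.
\item $\int_0^{2\pi}f(y)^{-1}dy=\pi\vep$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sin\theta|\sin y|+\cos\theta\cos y\le1$, we have $|f'/f|\le\cot\theta\le1/\theta$. For (ii), write $y=x-\psi$ and $y'=x+\psi$. Then
\[
\sin^4\theta\,f(y)f(y')=(\cos\theta\cos x-\cos\psi)^2+\sin^2\theta\sin^2\psi ,
\]
while $|e^{iy}-e^{iy'}|=2|\sin\psi|$ and $\vep=2\sin\theta$. The second claim follows from $f(0)\le1$. Part (iii) follows from $\int_0^{2\pi}(1-\cos\theta\cos y)^{-1}dy=2\pi/\sin\theta$.
\end{proof}

For a unitary $U$ with eigenvalues $e^{i\phi_1},\dots,e^{i\phi_d}$, define
\begin{equation}\label{eq:S}
S(U)=\max_{J\subseteq\{1,\dots,d\}}\ \min_{x\in\R}\ \frac12\sum_{j\in J}\log f(x-\phi_j).
\end{equation}
By Lemma \ref{lm:f}(ii), every family $\mathcal M$ of disjoint pairs satisfies
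\begin{equation}\label{eq:pairs}
S(U)\ge\sum_{\{j,l\}\in\mathcal M}\log\frac{|e^{i\phi_j}-e^{i\phi_l}|}{\vep}.
\end{equation}

\begin{lemma}\label{lm:BL}
Let $v_1,\dots,v_d$ be the columns of a Haar random unitary. For any $J\subseteq\{1,\dots,d\}$ and positive definite matrices $Y_j$,
\[
\E\prod_{j\in J}\ip{v_j}{Y_jv_j}^{-d/2}\le\prod_{j\in J}(\det Y_j)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use Theorem 6 of \cite{BCLM11}, which states the following. Let $K$ be a compact connected Lie group with a bi-invariant metric, and let $K_j$ be connected Lie subgroups. Let $P_j$ be the orthogonal projection of the Lie algebra of $K$ onto the orthogonal complement of the Lie algebra of $K_j$. If $c_j>0$ and $\sum_jc_jP_j\le\mathrm{Id}$, then
\[
\E\prod_jF_j^{c_j}\le\prod_j(\E F_j)^{c_j}
\]
under the Haar measure, for all $F_j\ge0$ invariant under right multiplication by $K_j$.

Take $K=\mathrm U(d)$ and let $K_j\simeq\mathrm U(1)\times\mathrm U(d-1)$ be the stabiliser of the $j$-th coordinate line. Then $P_j$ keeps the off-diagonal entries in row $j$ and column $j$. Each entry is kept by at most two of the projections, so we may take $c_j=1/2$. Let $F_j=\ip{v_j}{Y_jv_j}^{-d}$. Writing the integral $\int_{\CC^d}e^{-\ip z{Y_jz}}dz=\pi^d/\det Y_j$ in polar coordinates, and comparing with the case $Y_j=I$, gives $\E F_j=1/\det Y_j$.
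\end{proof}

\begin{theorem}\label{th:ball}
Let $U,G$ be fixed unitaries and let $V$ be Haar random. Then
\[
\Pp\Big(\dang(VUV^\dagger,G)\le\theta(1+d^{-2})\Big)\le6d^3\exp(-d\,S(U)).
\]
\end{theorem}

\begin{proof}
We may assume that $U$ is diagonal, so that the columns $v_j$ of $V$ are eigenvectors of $VUV^\dagger$. Write $G=e^{iA}$, where $A$ is Hermitian with eigenvalues $a_1,\dots,a_d$. Put $\theta_1=\theta(1+d^{-2})$ and $\theta_2=\theta(1+2d^{-2})$.

We first ignore the global phase. If $\angle(VUV^\dagger,G)\le\theta_2$, then for every $j$
\begin{equation}\label{eq:test}
\ip{v_j}{\cos(A-\phi_j)v_j}=\re\ip{Gv_j}{VUV^\dagger v_j}\ge\cos\theta_2 .
\end{equation}
With $Y_j=f(A-\phi_j)$, this gives $\ip{v_j}{Y_jv_j}\le f(\theta_2)\le e^{2/d^2}$ by Lemma \ref{lm:f}(i). Let $J$ attain the maximum in \eqref{eq:S}. On our event, $\prod_{j\in J}\ip{v_j}{Y_jv_j}^{-d/2}\ge e^{-1}$. Markov's inequality and Lemma \ref{lm:BL} yield
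\begin{equation}\label{eq:nophase}
\Pp\big(\angle(VUV^\dagger,G)\le\theta_2\big)\le e\prod_{k=1}^d\prod_{j\in J}f(a_k-\phi_j)^{-1/2}\le e\cdot e^{-dS(U)}.
\end{equation}

Now suppose that $\angle(VUV^\dagger,e^{i\alpha}G)\le\theta_1$ for some $\alpha$. As in \eqref{eq:test}, testing on $v_1$ shows that $\cos(a_k+\alpha-\phi_1)\ge\cos\theta_1$ for some $k$. So $\alpha$ lies in one of $d$ arcs of length $2\theta_1$ that do not depend on $V$. Cut each arc into $d^2+1$ pieces of length $2\theta d^{-2}$. The midpoint $\alpha'$ of one of the pieces satisfies $\angle(VUV^\dagger,e^{i\alpha'}G)\le\theta_2$. There are at most $2d^3$ midpoints, and we apply \eqref{eq:nophase} to each $e^{i\alpha'}G$.
\end{proof}

We can now take a union bound over circuits and over times.

\begin{theorem}\label{th:uniform}
Let $H=VDV^\dagger$ with $V$ Haar random and $D$ fixed, $\|D\|\le R$. With probability at least $1-\delta$, for all $t\ge0$,
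\[
C_\vep(U_t)\log|\G|\ge d\,S(U_t)-\log\frac{40d^3}\delta-2\log\Big(1+\frac{tRd^2}\theta\Big).
\]
\end{theorem}

\begin{proof}
Let $t_m=m\theta/(Rd^2)$ for $m\ge0$, and let $k_m$ be the largest integer such that
\[
2|\G|^{k_m}\cdot6d^3e^{-dS(U_{t_m})}\le\frac\delta{2(m+1)^2}.
\]
There are at most $2|\G|^k$ words of length at most $k$. By Theorem \ref{th:ball}, with probability at least $1-\delta$ there is no $m$ for which a word of length at most $k_m$ lies within $\dang$-distance $\theta(1+d^{-2})$ of $U_{t_m}$.

For $t\in[t_m,t_{m+1})$ we have $\dang(U_t,U_{t_m})\le\theta d^{-2}$. On the above event it follows that $C_\vep(U_t)\ge k_m+1$, which is also trivially true if $k_m<0$. By maximality of $k_m$,
\[
(k_m+1)\log|\G|>dS(U_{t_m})-\log\big(24d^3(m+1)^2/\delta\big).
\]
Finally, $d\,|S(U_t)-S(U_{t_m})|\le1/2$ by Lemma \ref{lm:f}(i), and $24e^{1/2}<40$.
\end{proof}

Together with \eqref{eq:pairs}, this proves Result \ref{res:general}. In both of our ensembles $\|H\|\le d$ with high probability. Conditioning on $D$ and taking $R=d$ and $\delta=1/d$, we obtain that with high probability
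\begin{equation}\label{eq:master}
C_\vep(U_t)\log|\G|\ge d\,S(U_t)-C\ell(t)\quad\text{for all }t\ge0,\qquad\text{where }\ell(t):=\log\big(d(2+t/\vep)\big).
\end{equation}
It remains to estimate $S(U_t)$, which depends only on the spectrum.

\subsection{Crossing the threshold}

Let $H\sim\GUE(d)$. The rigidity theorem of Erd\H{o}s, Yau and Yin \cite{EYY12} implies that with high probability, for all $j$, the $j$-th smallest eigenvalue is within $d^{-2/3+\kappa/2}$ of the $j/d$-quantile of the semicircle law on $[-2,2]$. This error is $o(\eta_0)$, and the semicircle density vanishes like a square root at $\pm2$. Hence with high probability the spectrum is \emph{regular}, by which we mean:
\begin{enumerate}[(R1)]
\item $\|H\|\le2+\eta_0\le3$;
\item for $u\in[\eta_0/2,2]$, each of the sets $\{j:\lambda_j\ge2-u\}$ and $\{j:\lambda_j\le-2+u\}$ has between $c\,du^{3/2}$ and $Cdu^{3/2}$ elements;
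\item every subinterval of $[-2,2]$ of length $1/100$ contains at least $cd$ eigenvalues.
\end{enumerate}

\begin{proposition}\label{prop:early}
If the spectrum is regular, then $S(U_t)\ge c\,d\,\Phi(t)$ for all $t\in[(1+\eta_0)t_*,4\pi\vep]$.
\end{proposition}

\begin{proof}
A pair of eigenvalues $\lambda,\lambda'$ contributes $\log(|\sin\psi|/\sin\theta)$ to \eqref{eq:pairs}, where $\psi=t(\lambda-\lambda')/2$. Since $\theta\le\pi/6$, for $\eta\in(0,1]$ and $\psi\in[\theta(1+\eta/2),\pi/2]$ we have
\begin{equation}\label{eq:sine}
\sin\psi\ge\sin\theta+\frac{\theta\eta}2\cos\frac\pi4\ge\Big(1+\frac\eta3\Big)\sin\theta .
\end{equation}

First let $t=(1+\eta)t_*$ with $\eta\in[\eta_0,1]$. By (R2) there are at least $c\,d\eta^{3/2}$ disjoint pairs with $\lambda\ge2-\eta/2$ and $\lambda'\le-2+\eta/2$. For each of them $\psi\ge\theta(1+\eta)(1-\eta/4)\ge\theta(1+\eta/2)$, and $\psi\le3t\le\pi/2$. Thus
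\[
S(U_t)\ge c\,d\eta^{3/2}\log(1+\eta/3)\ge c\,d\eta^{5/2}.
\]

Next let $\theta\le t\le4\pi\vep$, so that $t\le8\pi\theta$. The interval $[\frac{3\theta}{2t},\frac{2\theta}t]\subset(0,2]$ has length at least $1/(16\pi)$. By (R3) there are at least $cd$ disjoint pairs with $\lambda$ and $-\lambda'$ in this interval. For them $\psi\in[3\theta/2,2\theta]$, so \eqref{eq:sine} gives $S(U_t)\ge cd$. This suffices, because $\Phi(t)\le\log_2(16\pi)$ in this range.
\end{proof}

\subsection{Ruling out clustering of eigenphases}

For later times we use the following lemma, which is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lm:hermite}
Let $H\sim\GUE(d)$ and let $\lambda$ be an eigenvalue of $H$ chosen uniformly at random.
\begin{enumerate}[(i)]
\item For every bounded measurable $h\ge0$ we have $\E\prod_jh(\lambda_j)\le(\E h(\lambda))^d$.
\item For $t>0$, the law of $t\lambda$ modulo $2\pi$ has density at most $b(t)=\frac1{2\pi}+\frac1t$.
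\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:late}
Let $q(t)=\vep/2+\pi\vep/t$. With high probability over $H\sim\GUE(d)$, for all $t>0$,
\[
S(U_t)\ge\max\Big\{\frac d2\log\frac1{q(t)},\ d\log\frac1{4q(t)}\Big\}-C\ell(t).
\]
\end{proposition}

\begin{proof}
Put $\Sigma(x,t)=\frac12\sum_{j=1}^d\log f(x+t\lambda_j)$, so that $S(U_t)\ge\min_x\Sigma(x,t)$. Fix $x$ and $t$, let $y=x+t\lambda$, and note that $q=\pi\vep b$. Lemmas \ref{lm:hermite}(ii) and \ref{lm:f}(iii) give $\E f(y)^{-1}\le q$. Moreover $\Pp(|e^{iy}-1|\le u)\le\pi bu$, so Lemma \ref{lm:f}(ii) gives
\[
\E f(y)^{-1/4}\le\sqrt\vep\;\E|e^{iy}-1|^{-1/2}\le\sqrt\vep\int_0^\infty\min\{1,\pi b/s^2\}\,ds=2\sqrt q .
\]
By Lemma \ref{lm:hermite}(i), $\E e^{-2\Sigma}\le q^d$ and $\E e^{-\Sigma/2}\le(4q)^{d/2}$. Write $\Lambda(t)$ for the maximum in the statement, which is nondecreasing in $t$. By Markov's inequality, for $N\ge1$,
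\begin{equation}\label{eq:markov}
\Pp\big(\Sigma(x,t)<\Lambda(t)-2\log N\big)\le1/N .
\end{equation}
Apply this with $N=dm^3$ at the grid points $t_m=m\theta/(3d)$ and $x_l=l\theta/d$, for integers $m\ge1$ and $|l|\le3m$. The total failure probability is $O(1/d)$.

Assume that no failure occurs and that $\|H\|\le3$. For any $t>0$, the minimum of $\Sigma(\cdot,t)$ is attained at some $|x|\le9t$. This is clear if $9t\ge\pi$. Otherwise all eigenphases lie in $[-3t,3t]\subset[-\pi/3,\pi/3]$. Moving $x\in[-\pi,\pi]$ to the nearest point of $[-3t,3t]$ then does not increase its distance on the circle to any eigenphase.

Take $m=\lceil3dt/\theta\rceil$, and choose $|l|\le3m$ with $|x-x_l|\le\theta/d$. By Lemma \ref{lm:f}(i),
\[
\Sigma(x,t)\ge\Sigma(x_l,t_m)-1\ge\Lambda(t)-2\log(dm^3)-1\ge\Lambda(t)-C\ell(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Result \ref{res:lower}]
Assume that the spectrum is regular and that \eqref{eq:master} and the conclusion of Proposition \ref{prop:late} hold. Write $\tau=\min\{t,1\}$ and note that $q(t)\le4\vep/\tau$.

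For (a), we have $\dang(U_t,I)\le t\|H\|\le\frac\theta2(1-\eta_0)(2+\eta_0)\le\theta$. For (c), combine \eqref{eq:master} with $S(U_t)\ge d\log\frac\tau{16\vep}-C\ell(t)$.

For (b), first let $t\le4\pi\vep$. Then $\ell(t)=O(\log d)$, whereas $d^2\Phi(t)\ge d^2\eta_0^{5/2}\ge d^{1/3}$. So the claim follows from \eqref{eq:master} and Proposition \ref{prop:early}.

Now let $4\pi\vep\le t\le(2/\vep)^{c_0d}$, and put $w=\tau/t_*$. By \eqref{eq:theta}, $2\le 2\tau/\vep\le w\le4\tau/\vep\le16/q(t)$. Since $q(t)\le3/4$, it follows that
\[
1\le\Phi(t)=\log_2w\le C\log(1/q(t)).
\]
Considering $t\le1$ and $t\ge1$ separately, we also get $t/\vep\le w^{c_0d+1}$. Hence $\ell(t)\le\log d+(c_0d+2)\Phi(t)$. By \eqref{eq:master} and Proposition \ref{prop:late},
\[
C_\vep(U_t)\log|\G|\ge c\,d^2\Phi(t)-Cd\big(\log d+(c_0d+2)\Phi(t)\big),
\]
with $c,C$ independent of $c_0$. This proves (b) if $c_0$ is a small enough absolute constant and $d$ is large.
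\end{proof}

\section{Upper bounds on unitary complexity}\label{sec:upper}

In this section $d=2^n$ is sufficiently large in terms of $\kappa$, the gateset is admissible with gap $\Delta$, and $\vep\ge\exp(-d^{\kappa/2})$. Distances are measured in $\dang$, and $\mu$ denotes the Haar probability measure. Subsets of $\mathrm U(d)$ are mapped to $\UU(d)$ when needed, which does not decrease their measure.

\subsection{Compiling with a spectral gap}

All our circuits have the form $QG_0Q^{-1}$. The word $G_0$ provides a suitable spectrum, and the word $Q$ rotates it into position. The next two lemmas supply $G_0$ and $Q$.

\begin{lemma}\label{lm:diag}
Consider a diagonal unitary with at most $m$ distinct eigenvalues. After a permutation of its entries, it is within distance $\theta/d$ of a word of length at most $m\,d^{3\kappa}$.
\end{lemma}

\begin{proof}
We may assume that $m\le d$. Order the entries so that equal ones are adjacent. The unitary is then a product of at most $m$ gates, each of which multiplies an initial segment $|0\rangle,\dots,|y-1\rangle$ of the basis by a phase. Such a segment is a disjoint union of at most $n$ subcubes of $\{0,1\}^n$. A phase on a subcube is a multiply controlled one qubit gate. It is a product of $O(n^2)$ CNOT and one qubit gates, with no ancillas \cite{BBC95}.

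This gives $O(mn^3)$ gates in total. By the Solovay--Kitaev theorem \cite{DN06}, a one qubit gate can be approximated to accuracy $r$ by $O(\log^4(1/r))$ Hadamard and $T^{\pm1}$ gates. Take $r=c\theta/(d^2n^3)$, so that $\log^4(1/r)=O(d^{2\kappa})$. By admissibility, the resulting word has length $O(mn^6d^{2\kappa})$.
\end{proof}

\begin{lemma}\label{lm:gap}
If $E\subset\UU(d)$ has measure at least $p>0$, then the complement of $\G^kE$ has measure at most $e^{-2\Delta k}/p$.
\end{lemma}

\begin{proof}
The function $\mathcal T^k\mathbf 1_E$ vanishes outside $\G^kE$. Therefore
\[
\mu(E)^2\big(1-\mu(\G^kE)\big)\le\|\mathcal T^k\mathbf 1_E-\mu(E)\|_{L^2}^2\le(1-\Delta)^{2k}\mu(E).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rank}
Let $U$ be a unitary such that $U-I$ has rank at most $m$, where $1\le m\le d$, and norm at most $s$. Let $a\in[2/d,1]$ satisfy $a\theta\le s$. Then $U$ is within distance $a\theta$ of a word of length at most $C\Delta^{-1}dm\log\frac{2s}{a\theta}$.
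\end{proposition}

\begin{proof}
By Lemma \ref{lm:diag} we can write $U=VU'V^\dagger$, where $U'$ is within $\theta/d\le a\theta/2$ of a word $G_0$ of length at most $(m+1)d^{3\kappa}\le2md$. Let $P$ be an orthogonal projector of rank $m$ with $U'-I=P(U'-I)P$. Put
\[
r=\frac{a\theta}{4\pi s},\qquad E=\{V'\in\mathrm U(d):\|(V'-I)P\|\le r\}.
\]
The matrices $V'P$, for $V'\in \mathrm U(d)$, lie in the unit ball of a normed space of real dimension $2dm$. So they are covered by at most $(3/r)^{2dm}$ balls of radius $r$ centred at matrices of the same form. By invariance of $\mu$, it follows that $\mu(E)\ge p:=(r/3)^{2dm}$.

Let $k$ be the least integer larger than $\Delta^{-1}\log(1/p)$. By Lemma \ref{lm:gap}, the set $\G^kE$ meets $VE$. Hence some $Q\in\G^k$, with a suitable global phase, satisfies $\|(V-Q)P\|\le2r$. Then $\|U-QU'Q^\dagger\|\le4rs$, so $\dang(U,QU'Q^\dagger)\le a\theta/2$. The word $QG_0Q^{-1}$ has the required accuracy, and its length is at most $2k+2md$.
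\end{proof}

\subsection{Compiling near the threshold}

The next theorem shows that the exponent in Theorem \ref{th:ball} has the correct order near $t_*$.

\begin{theorem}\label{th:tilt}
There is an absolute constant $\eta_1\in(0,1)$ with the following property. Let $D$ have regular spectrum, and let $t=(1+\eta)t_*$ with $\eta\in[\eta_0,\eta_1]$. Then there is a real diagonal matrix $B_0$ with $\|B_0\|\le4\sqrt\eta$ such that, for Haar random $V$,
\[
\Pp\Big(\angle\big(Ve^{-itD}V^\dagger,e^{-itB_0}\big)\le(1-\eta)\theta\Big)\ge\exp(-Cd^2\eta^{5/2}).
\]
\end{theorem}

\begin{proof}
Let $L\ge100$ be an absolute constant to be chosen below, and set $\eta_1=L^{-2}$. Put $U=e^{-itD}$, $u_j=2-|\lambda_j|$ and $J=\{j:u_j\le L\eta\}$. Let $F$ be diagonal, with $F_j=L\eta\sgn\lambda_j$ for $j\in J$ and $F_j=0$ otherwise. For $W\sim\GUE(d)$ define
\[
B=\sqrt\eta\,W+F,\qquad\mathcal B=\big\{B'=B'^\dagger:\ \|B'\|\le4\sqrt\eta,\ \ \angle(U,e^{-itB'})\le(1-\eta)\theta\big\}.
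\]
We first show that $\Pp(B\in\mathcal B)\ge1/2$, and then remove the bias $F$.

\emph{Step 1: linearisation.} With high probability $\|W\|\le3$. Then $\|B\|\le4\sqrt\eta$, and so $\|e^{itB}-I-itB\|\le8t^2\eta$. Let $g(\lambda)=(1-\cos t\lambda)/t^2$ and $X=(U-I)/t$, so that $\|X\|\le3$. Using $\re\ip v{iWv}=0$, we get for every unit vector $v$
\begin{equation}\label{eq:lin}
\frac{1-\re\ip{e^{-itB}v}{Uv}}{t^2}\le\ip v{Mv}+\sqrt\eta\,\xi_v+8\eta .
\end{equation}
Here $\xi_v=-\re\ip v{iWXv}$, and $M$ is diagonal with entries $M_j=g(\lambda_j)-F_jg'(\lambda_j)$.

\emph{Step 2: the deterministic part.} Since $t\le\pi/6$, we have $2\lambda/\pi\le g'(\lambda)\le\lambda$ on $[0,3]$. For $j\notin J$ this gives $g(2)-M_j\ge(4-\lambda_j^2)/\pi\ge u_j/2$. For $j\in J$ we have $1.99\le|\lambda_j|\le2+\eta$, so $g(2)-M_j\ge L\eta-3\eta\ge L\eta/2$. Therefore the number $y=g(2)-L\eta/4$ satisfies
\[
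y-M_j\ge\tfrac14\max\{u_j,L\eta\}\ge\tfrac14\max\{u_j,\eta_0\}\qquad\text{for all }j.
\]
Grouping the $u_j$ dyadically and using (R2), we obtain
\begin{equation}\label{eq:resolvent}
\frac1d\tr(y-M)^{-1}\le C\sum_{l\ge0:\ 2^l\eta_0\le4}(2^l\eta_0)^{1/2}\le C_1 ,
\end{equation}
where the absolute constant $C_1$ does not depend on $L$.

\emph{Step 3: the noise.} Let $Z=\max_{\|v\|=1}\big(\ip v{Mv}+\sqrt\eta\,\xi_v\big)$. For any matrix $A$, the Gaussian variable $\re\tr(WA)$ has variance at most $\|A\|_\HS^2/d$. Hence for unit vectors $v,w$ we have $\Var\xi_v\le9/d$ and
\[
\E(\xi_v-\xi_w)^2\le\frac9d\|vv^\dagger-ww^\dagger\|_\HS^2\le\frac{18}d\|v-w\|^2 .
\]
The right hand side is the variance of the corresponding increment of $v\mapsto6d^{-1/2}\re\ip zv$, where $z$ is a standard complex Gaussian vector with $\E|z_j|^2=1$. The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07} says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum. Applying it, completing the square and using \eqref{eq:resolvent}, we find
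\begin{align*}
\E Z&\le y+\E\max_{v\in\CC^d}\Big(6\sqrt{\eta/d}\,\re\ip zv-\ip v{(y-M)v}\Big)\\
&=y+\frac{9\eta}d\tr(y-M)^{-1}\le y+9C_1\eta .
\end{align*}
The Gaussian Poincar\'e inequality gives $\Var Z\le9\eta/d$. Thus $Z\le\E Z+\eta$ except with probability at most $9/(\eta d)=o(1)$.

Choose $L=\max\{100,4(9C_1+17)\}$. With probability at least $1/2$, we have $\|W\|\le3$ and the right hand side of \eqref{eq:lin} is at most $g(2)-8\eta\le g(2-4\eta)$ for all unit vectors $v$. In that case
\[
\angle(U,e^{-itB})\le t(2-4\eta)=\theta(1+\eta)(1-2\eta)\le(1-\eta)\theta .
\]
This proves that $\Pp(B\in\mathcal B)\ge1/2$.

\emph{Step 4: removing the bias.} In an orthonormal basis of Hermitian matrices, $\sqrt\eta\,W$ has independent Gaussian coordinates of variance $\eta/d$. So the density of the law of $B$ with respect to the law of $\sqrt\eta\,W$ has second moment $\exp(d\tr F^2/\eta)$. By (R2), $d\tr F^2/\eta=L^2\eta\,d|J|\le Cd^2\eta^{5/2}$. The Cauchy--Schwarz inequality gives
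\[
\Pp(\sqrt\eta\,W\in\mathcal B)\ge\tfrac14\exp(-Cd^2\eta^{5/2}).
\]
The factor $\frac14$ can be absorbed into $C$, since $d^2\eta^{5/2}\ge1$. Finally, write $\sqrt\eta\,W=V^\dagger B_0V$, with $B_0$ diagonal and $V$ an independent Haar random unitary. For some value of $B_0$ the conditional probability of $\mathcal B$ is at least the unconditional one. This $B_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Result \ref{res:upper}]
Condition on a regular spectrum. For $t\ge(1+\eta_1)t_*$, apply Proposition \ref{prop:rank} with $m=d$, $a=1$ and $s=3\min\{t,1\}$. In this range $\log(2s/\theta)\le C\Phi(t)$, so the claim holds for every eigenbasis.

Now let $t=(1+\eta)t_*$ with $\eta\in[\eta_0,\eta_1]$. Take $B_0$ from Theorem \ref{th:tilt}, and let $E$ be the set of unitaries $V$ in the event of that theorem. Permuting the entries of $B_0$ does not change $\mu(E)$. Rounding these entries to multiples of $\eta/4$ moves $e^{-itB_0}$ by at most $\eta\theta/4$ and leaves at most $C\eta^{-1/2}$ distinct values. By Lemma \ref{lm:diag}, we may therefore assume that $e^{-itB_0}$ is within $\eta\theta/2$ of a word $G_0$ of length at most
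\[
C\eta^{-1/2}d^{3\kappa}\le Cd^2\eta^{5/2}.
\]
The last inequality holds because $\eta^3d^2\ge\eta_0^3d^2=d^{3\kappa}$.

Apply Lemma \ref{lm:gap} with $k=\lceil C\Delta^{-1}d^2\eta^{5/2}\rceil$ and $C$ large enough. Except with probability $\exp(-d^2\eta^{5/2})\le\exp(-d^{1/3})$, the eigenbasis of $H$ equals $QV'$ up to a phase, with $Q\in\G^k$ and $V'\in E$. Then
\[
\dang(U_t,QG_0Q^{-1})\le(1-\eta/2)\theta ,
\]
and this word has length at most $C\Delta^{-1}d^2\eta^{5/2}$.

Take a union bound over the at most $d$ values $\eta=\eta_0+l/d\le\eta_1$, where $l\ge0$ is an integer. Increasing $\eta$ by at most $1/d$ moves $U_t$ by at most $3t_*/d\le\eta\theta/2$. So the same words serve for all intermediate times.
\end{proof}

\section{Gaussian Hamiltonians in a random basis}\label{sec:gauss}

\begin{proof}[Proof of Result \ref{res:gauss}]
Let $\sigma=\sqrt{2\beta\log d}$, so that $t\sigma=\theta$. For fixed $x>0$, a standard Gaussian exceeds $x\sigma$ with probability $d^{-\beta x^2+o(1)}$. If $\beta>1$, then $\|H\|\le\sigma$ with high probability, which gives (a).

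Let $\beta<1$ and fix $a\in(0,1/2)$ with $\beta(1+a)^2<1$. The number of eigenvalues in $[(1+a)\sigma,2\sigma]$ is binomial with mean $d^{1-\beta(1+a)^2+o(1)}$. With high probability it is at least half of its mean, and the same holds for the reflected interval. Pair these two groups of eigenvalues. By \eqref{eq:sine} with $\eta=2a$, each pair contributes at least $\log(1+2a/3)$ to \eqref{eq:pairs}. Since $\ell(t)=O(\log d)$, inequality \eqref{eq:master} gives
\[
C_\vep(U_t)\log|\G|\ge d^{2-\beta(1+a)^2-o(1)}.
\]
Taking $a$ small proves (b).

For (c), obtain $H'$ from $H$ by setting to zero all eigenvalues of modulus at most $(1-a)\sigma$. Then $\dang(U_t,e^{-itH'})\le(1-a)\theta$. With high probability, $H'$ has rank at most $d^{1-\beta(1-a)^2+o(1)}$ and norm at most $2\sqrt{\log d}$. The norm bound implies $\|e^{-itH'}-I\|\le\theta\sqrt{2/\beta}$. By Proposition \ref{prop:rank}, $e^{-itH'}$ is within $a\theta$ of a word of length at most $\Delta^{-1}d^{2-\beta(1-a)^2+o(1)}$. Again we take $a$ small.
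\end{proof}

\appendix

\section{Technical details for GUE eigenvalues}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lm:hermite}]
Let $\Psi_k(x)=(\sqrt{2\pi}\,k!)^{-1/2}e^{-x^2/4}\mathrm{He}_k(x)$ be the orthonormal Hermite functions. The unordered eigenvalues of $\sqrt d\,H$ have joint density $\frac1{d!}\det[\Psi_{k-1}(x_j)]^2$; see \cite[Section 3.2]{AGZ10}. Consequently $\lambda$ has density $\rho(x)=d^{-1/2}K(\sqrt d\,x)$, where $K=\sum_{k<d}\Psi_k^2$.

Expanding both determinants (Andr\'eief's identity) gives $\E\prod_jh(\lambda_j)=\det\Gamma$, where
\[
\Gamma_{kl}=\int h(x/\sqrt d)\,\Psi_k(x)\Psi_l(x)\,dx,\qquad0\le k,l<d .
\]
The matrix $\Gamma$ is positive semidefinite. By the inequality of arithmetic and geometric means, $\det\Gamma\le(\tr\Gamma/d)^d=(\E h(\lambda))^d$. This proves (i).

The ladder relation $2\Psi_k'=\sqrt k\,\Psi_{k-1}-\sqrt{k+1}\,\Psi_{k+1}$ makes the sum for $K'$ telescope. This gives the well known identity $K'=-\sqrt d\,\Psi_{d-1}\Psi_d$. By the Cauchy--Schwarz inequality, $\int|\rho'|=d^{-1/2}\int|K'|\le1$.

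Partition $\R$ into intervals of length $2\pi/t$. On each of them, $\rho$ is at most its average plus the integral of $|\rho'|$ over that interval. Hence the density of $t\lambda$ modulo $2\pi$ at any point $y$ is
\[
\frac1t\sum_{k\in\mathbb Z}\rho\Big(\frac{y+2\pi k}t\Big)\le\frac1t\Big(\frac t{2\pi}+\int|\rho'|\Big)\le\frac1{2\pi}+\frac1t .\qedhere
\]
\end{proof}

\begin{thebibliography}{OKHH24}

\bibitem[ABH+26]{ABH26} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, X. Tan. Depth-1 expanders on the unitary group and applications. arXiv:2609.01605 (2026).

\bibitem[AGZ10]{AGZ10} G. W. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[AKN98]{AKN98} D. Aharonov, A. Kitaev, N. Nisan. Quantum circuits with mixed states. STOC 1998.

\bibitem[AT07]{AT07} R. J. Adler, J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

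\bibitem[BBC+95]{BBC95} A. Barenco et al. Elementary gates for quantum computation. Phys. Rev. A 52, 3457 (1995).

\bibitem[BCLM11]{BCLM11} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. Int. Math. Res. Not. (2011). Numbering as in arXiv:0907.2858.

\bibitem[BH26]{BH26} T. Baer, J. Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919 (2026).

\bibitem[BS18]{BS18} A. R. Brown, L. Susskind. Second law of quantum complexity. Phys. Rev. D 97, 086015 (2018).

\bibitem[CHH+25]{CHH25} C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, X. Tan. Incompressibility and spectral gaps of random circuits. FOCS 2025.

\bibitem[CHLY17]{CHLY17} J. Cotler, N. Hunter-Jones, J. Liu, B. Yoshida. Chaos, complexity, and random matrices. arXiv:1706.05400 (2017).

\bibitem[CLL04]{CLL04} E. A. Carlen, E. H. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal. 14 (2004).

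\bibitem[DN06]{DN06} C. M. Dawson, M. A. Nielsen. The Solovay--Kitaev algorithm. Quantum Inf. Comput. 6 (2006).

\bibitem[DS01]{DS01} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.

\bibitem[EYY12]{EYY12} L. Erd\H{o}s, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math. 229 (2012). arXiv:1007.4652.

\bibitem[HRC02]{HRC02} A. W. Harrow, B. Recht, I. L. Chuang. Efficient discrete approximations of quantum gates. J. Math. Phys. 43, 4445 (2002).

\bibitem[KO26]{KO26} M. Kotowski, M. Oszmaniec. Tight bounds on recurrence time in closed quantum systems. Phys. Rev. Lett. 137, 060402 (2026). arXiv:2601.10409.

\bibitem[KOH23]{KOH23} M. Kotowski, M. Oszmaniec, M. Horodecki. Extremal jumps of circuit complexity of unitary evolutions generated by random Hamiltonians. arXiv:2303.17538 (2023).

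\bibitem[Li26]{Li26} Z. Li. One gate at a time: complexity growth in random quantum circuits. arXiv:2609.17457 (2026).

\bibitem[LPC26]{LPC26} W. Lee, S. Pilatowsky-Cameo, S. Choi. Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics. arXiv:2609.26885 (2026).

\bibitem[OKHH24]{OKHH24} M. Oszmaniec, M. Kotowski, M. Horodecki, N. Hunter-Jones. Saturation and recurrence of quantum complexity in random local quantum dynamics. Phys. Rev. X 14, 041068 (2024).

\bibitem[Sha59]{Sha59} C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. IRE National Convention Record, part 4 (1959).

\end{thebibliography}
\end{document}
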